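\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cN}{\mathcal{N}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title{Word-of-Mouth Social Learning without a Public Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study word-of-mouth social learning of a Gaussian state when every agent hears earlier reports through her own independent noise, so that no public prior exists. When the noise is shared by all listeners, the error variance of a chain of $m$ Bayesian agents is known to decay as $k^{-1/(2^m-1)}$ after $k$ rounds. For $m=2$ this is Vives' rate $k^{-1/3}$. We prove that with private noise and $m=2$ the exponent is exactly $1/2$: the variance is $O(k^{-1/2})$, and the sum of its squares grows as $\log\log k$. We then determine, for every $m$, the best exponent that can be obtained by choosing which earlier reports each round hears. It equals $\max\{2/(2^m-1),\,1/(2m-2)\}$, and hearing all reports is always strictly worse. Thus the exponential slowdown with the length of the chain can be reduced to a linear one while every agent remains exactly Bayesian. With shared noise this is impossible.
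\end{abstract}

\section{Introduction and Problem Formulation}

Social learning describes how a population comes to know an unknown state when its members see each other's estimates but not each other's data \cite{Cha04}. A central question is how fast this happens. Vives \cite{Viv93,Viv97} showed that if the estimates are observed in Gaussian noise, the error variance decays as $k^{-1/3}$ rather than $k^{-1}$. The reason is that well-informed agents hardly react to new data, and their reactions drown in the noise. Krishnamurthy and Rojas \cite{KR24} showed that relaying each observation through $m$ Kalman filters lowers the exponent to $1/(2^m-1)$. They recover the rate $k^{-1}$ by making the agents depart from Bayes' rule. Their analysis has been extended to dynamic states \cite{DRK25}, and to trees and vector states \cite{DR26}.

These rates rest on one assumption: everyone who consults the past sees the same noisy record, so that there is a public prior. This suits a market price. In word of mouth, each listener mishears in her own way, a distinction studied experimentally in \cite{Sal26}. An agent must then estimate what her predecessors heard, what they thought their predecessors had heard, and so on. This is the regress of expectations described by Townsend \cite{Tow83}, and the scalar Riccati equation behind the known rates is lost.

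This paper finds learning rates under such private noise. The closest earlier work is by Amador and Weill \cite{AW12}. They study a continuum of long-lived agents who privately observe the average action, and obtain a precision that grows linearly in time. The idea that privately heard information reinforces itself is theirs. In a continuum, hearing errors average out of the observed action. Here they are passed on to later agents, and this changes the rate. Larson \cite{Lar15} studies rates when agents see only a summary statistic of past actions. Zhao \cite{Zha26} allows listener-specific garbling with finitely many states and actions, and studies whether learning occurs. It is known from herding models that restricting observation can help \cite{Sgr02}. To our knowledge, the exponents below are new even for $m=2$.

\subsection{Problem Formulation}

Let $\theta\sim\cN(0,1/\rho_0)$, $m\ge2$ and $d=m-1$. Each round $k\in\mathbb N$ has $d$ new agents and a deterministic \emph{list} $N_k\subseteq\{1,\dots,k-1\}$, and it produces a \emph{report} $a_k$. Agent~$1$ receives $x_k^{(0)}=s_k=\theta+e_k$. Agent~$j$ hears the listed reports, combines them with the message of Agent~$j-1$, and passes on her posterior mean:
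\begin{gather*}
y_k^{(j)}=\big(a_i+w_{i,k}^{(j)}\big)_{i\in N_k},\qquad
\mu_k^{(j)}=\E\big[\theta\mid y_k^{(j)},x_k^{(j-1)}\big],\\
x_k^{(j)}=\mu_k^{(j)}+w_k^{(j)}\quad(j<d),\qquad a_k=\mu_k^{(d)}.
\end{gather*}
Here $e_k\sim\cN(0,\lambda_e)$, $w_k^{(j)}\sim\cN(0,\lambda_w^{(j)})$ and $w_{i,k}^{(j)}\sim\cN(0,\lambda)$. All variances are positive, and all noises are independent of each other and of $\theta$. The sequence $(N_k)$ is called the \emph{network} and is known to everyone. It is \emph{complete} if $N_k=\{1,\dots,k-1\}$ for all $k$.

If the network is complete and $w_{i,k}^{(j)}$ is replaced by a noise $w_i$ shared by all listeners, we obtain exactly the model of \cite{KR24}, with $\lambda=\lambda_w^{(m-1)}$. There, Agent~$m$ hears the reports and publishes her posterior. We keep this way of counting, although each agent now performs the task of Agent~$m$ for herself.

Let $v_k=\Var(\theta\mid y_k^{(j)})$, which does not depend on $j$, and let $\rho_k=1/v_k$. Every agent of round $k$ has posterior precision $\rho_k+O(1)$ (see Appendix~1). The \emph{exponent} of a network is $\sup\{b: v_k=O(k^{-b})\}$. The main results are the last two rows of the following table of exponents.

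\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|ccc}
 & $m=2$ & $m=3$ & $m\ge4$\\ \hline
Shared noise, complete or best network (\cite{KR24}, Remark~\ref{rem:shared}) & $1/3$ & $1/7$ & $1/(2^m-1)$\\
Private noise, complete network (Theorems~\ref{thm:two} and \ref{thm:m}) & $1/2$ & \multicolumn{2}{c}{in $\big[\frac{3}{2^{m+1}-3},\frac{2}{2^m-1}\big)$}\\
Private noise, best network (Theorem~\ref{thm:opt}) & $2/3$ & $2/7$ & $1/(2m-2)$
\end{tabular}
\end{center}

In addition, Theorem~\ref{thm:common} shows that on the complete network any shared noise component restores the rate of \cite{KR24}.

\section{Analysis}

We first describe a single round and derive a recursion for the complete network. We then treat two agents, $m$ agents, and partly shared noise.

Dividing all variables by $\sqrt\lambda$, we take $\lambda=1$ in all derivations. The symbols $c,C$ denote positive constants that depend only on the model parameters and may change from line to line. We write $X\asymp Y$ if $cY\le X\le CY$. In a round with variance $v$, we write $X\simeq Y$ if $(1+Cv)^{-1}Y\le X\le(1+Cv)Y$. Since $v\le1/\rho_0$, this implies $X\asymp Y$.

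\subsection*{One round}

Fix a round $k$ of any network. Write $a=(a_i)_{i\in N_k}$ as $\beta\theta$ plus a noise vector that is independent of $\theta$ and has covariance $\Sigma$. Put
\[
Q_z=(\Sigma+zI)^{-1},\qquad Q=Q_1,\qquad g=Q\beta,\qquad D=\|g\|^2 .
\]
Then $1/v=\rho_0+\beta^Tg$ and $\E[\theta\mid y]=vg^Ty$. Thus $v^2D$ is the variance that an agent's own mishearing adds to her estimate. It satisfies
\begin{equation}\label{eq:D}
(1-\rho_0v)^2/k\le v^2D\le v .
\end{equation}
The upper bound holds because $Q\preceq I$. For the lower bound, each report is a conditional mean of $\theta$, so $\beta_i=\rho_0\Var a_i\in[0,1]$ and $\beta^Tg\le\sqrt{kD}$.

Define $t=t^{(d)}$ by
\begin{equation}\label{eq:t}
t^{(1)}=1/\lambda_e,\qquad t^{(j+1)}=v^2t^{(j)}\big(t^{(j)}+D\big)/\lambda_w^{(j)} .
\end{equation}
Its value at $D=0$ is
\[
\tau=\kappa v^p,\qquad p=2^{m-1}-2,\qquad \kappa=\lambda_e^{-2^{m-2}}\prod_{j=1}^{m-2}\big[\lambda_w^{(j)}\big]^{-2^{m-2-j}} .
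\]
The following lemma is proved in Appendix~1.

\begin{lem}\label{lem:round}
The report of the round is $a_k=\alpha\theta+f^Ta+\xi_k$, where $\xi_k$ is a linear combination of the noises of round $k$, and $f=\phi(Q)g$ for a polynomial $\phi$. Moreover,
\[
\alpha\simeq vt,\qquad \phi\simeq v\ \text{ on }[0,1],\qquad \Var\xi_k\simeq v^2(t+D).
\]
For all $0\le D\le1/v$,
\begin{equation}\label{eq:tb}
\tau\le t\le\tau+Cv^2D,\qquad t\le2\tau+Cv^2D^2,\qquad c(v^2D)^{d-1}\le t\le Cv^{d-1}.
\end{equation}
\end{lem}

For the rest of this section the network is complete. The precision $\rho_k$ alone does not satisfy a recursion. We therefore introduce, for each $z\in[0,1]$, an outside observer who hears $a_1,\dots,a_{k-1}$ in noise of variance $z$. Her precision is
\[
\rho_k(z)=\rho_0+\beta^TQ_z\beta\ \ge\ \rho_k(1)=\rho_k .
\]
The case $z=0$ is allowed, because each report contains fresh noise and so $\Sigma$ is invertible. Put $E_k(z)=z\beta^TQQ_z\beta$ and $u_k=t_k+D_k$. From $Q_z-Q=(1-z)QQ_z$ and $zQ_z\preceq Q\preceq I$ we get
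\begin{equation}\label{eq:E}
z\big(\rho_k(z)-\rho_k\big)\le E_k(z)\le\min\{D_k,\ z\rho_k(z)\},\qquad E_k(1)=D_k .
\end{equation}

Apply Lemma~\ref{lem:gauss} of Appendix~1 to the observer's noisy copy of $a_k$. The matrices $\phi(Q)$, $Q$ and $Q_z$ commute and are positive definite. Hence Lemma~\ref{lem:round} gives $\alpha+zf^TQ_z\beta\simeq v(t+E_k(z))$, and also $f^T\Sigma Q_zf\le\|f\|^2\le Cv$. Therefore, uniformly in $z\in[0,1]$,
\begin{equation}\label{eq:rec}
\rho_{k+1}(z)-\rho_k(z)\simeq\frac{v_k^2\big(t_k+E_k(z)\big)^2}{z+v_k^2u_k}.
\end{equation}
This family of recursions takes the place of the scalar Riccati equation. Since $v_ku_k\le C$, the case $z=1$ reads
\begin{equation}\label{eq:one}
\rho_{k+1}-\rho_k\simeq v_k^2u_k^2 .
\end{equation}
The right side lies between $cv_k^{2p+2}$ and $C$. So $\rho_k$ increases strictly to infinity, with bounded increments.

\subsection*{Two agents}

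Here $t_k=1/\lambda_e$. For intuition, fix a small $z$ and put $U_k=1/\lambda_e+z\rho_k(z)$. Once $v_k^2u_k\ll z$, and as long as $\rho_k\ll1/z$, \eqref{eq:rec} says that $U_{k+1}-U_k\approx v_k^2U_k^2$. This equation blows up when $\sum v_k^2$ has grown by $\lambda_e$, so $\rho_k$ must reach the order $1/z$ at about that time. The clock starts when $\rho_k$ is somewhere between $z^{-1/2}$ and $z^{-2/3}$. Each increase of $\sum v_k^2$ by $\lambda_e$ should thus raise the precision to a power between $3/2$ and $2$. The next theorem makes this precise.

\begin{thm}\label{thm:two}
Let $m=2$ and let the network be complete. Then $\limsup_{k\to\infty}kv_k^2\le\lambda_e\lambda$, and
\begin{equation}\label{eq:loglog}
\frac{\lambda_e\lambda}{\log2}-o(1)\ \le\ \frac{1}{\log\log k}\sum_{i=1}^kv_i^2\ \le\ \frac{\lambda_e\lambda}{\log(3/2)}+o(1).
\end{equation}
In particular, the exponent is exactly $1/2$.
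\end{thm}

\begin{remark}
The total loss $\sum_k\E|a_k-\theta|^q$ is therefore finite if and only if $q>4$. The threshold is $6$ with shared noise and $2$ without noise. The growth in \eqref{eq:loglog} is the one that $v_k\asymp(k\log k)^{-1/2}$ would produce, but we do not prove this estimate for individual $k$.
\end{remark}

\begin{proof}
Let $S(r)=\sum_{k:\rho_k<r}v_k^2$ and fix $0<\epsilon<1/2$. We show that, as $r\to\infty$,
\begin{equation}\label{eq:S}
S(r^{2+\epsilon})-S(r)\ge\lambda_e-o(1),\qquad S(r^{3/2-\epsilon})-S(r)\le\lambda_e+o(1).
\end{equation}

For the first inequality, take $z=r^{-2-\epsilon/2}$ and $U_k=1/\lambda_e+z\rho_k(z)$. By \eqref{eq:E}, \eqref{eq:rec} and $u_k\ge1/\lambda_e$,
\[
\frac1{U_k}-\frac1{U_{k+1}}\le\frac{U_{k+1}-U_k}{U_k^2}\le(1+Cv_k)\min\{v_k^2,\lambda_ez\}.
\]
Sum over the rounds with $\rho_k<r^{2+\epsilon}$. The left side telescopes to $\lambda_e-o(1)$, because $U_1=1/\lambda_e+z\rho_0$ and the final value of $U$ is at least $r^{\epsilon/2}$. By Lemma~\ref{lem:double} of Appendix~2, at most $Cr^2$ rounds have $\rho_k<r$. They contribute at most $Czr^2=o(1)$ to the right side. The other rounds contribute at most $(1+C/r)(S(r^{2+\epsilon})-S(r))$.

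For the second inequality, take $R=r^{3/2-\epsilon}$, $z=r^{-3/2+\epsilon/2}$ and $J=\{k:r\le\rho_k<R\}$. Now put $U_k=1/\lambda_e+z(\rho_k(z)-R)$. Since $zR\to0$, \eqref{eq:E} gives
\[
1/\lambda_e-o(1)\le U_k\le t_k+E_k(z)\le u_k\qquad(k\in J).
\]
By \eqref{eq:rec},
\[
U_{k+1}\ge U_k+\eta_kU_k^2,\qquad \eta_k=\frac{v_k^2}{1+Cv_k}\cdot\frac{z}{z+v_k^2u_k}.
\]
Hence $1/U_k-1/U_{k+1}\ge\eta_k/(1+\eta_kU_k)$, where $\eta_kU_k\le v_k^2u_k\le C/r$. Summing over $J$ yields
\[
\sum_{k\in J}v_k^2\,\frac{z}{z+v_k^2u_k}\le\lambda_e+o(1).
\]
This sum differs from $S(R)-S(r)$ by at most $z^{-1}\sum_{k\in J}v_k^4u_k$. By Lemma~\ref{lem:double} and the Cauchy--Schwarz inequality,
\[
\sum_{k:\,x\le\rho_k<2x}v_k^4u_k\le Cx^{-4}(x^2\cdot x^3)^{1/2}=Cx^{-3/2}.
\]
Summing over $x=r,2r,4r,\dots$ bounds the difference by $Cr^{-\epsilon/2}$. This proves \eqref{eq:S}.

Iterating \eqref{eq:S} and letting $\epsilon\to0$ shows that all limit points of $S(r)/\log\log r$ lie between $\lambda_e/\log2$ and $\lambda_e/\log(3/2)$. We have $S(\rho_k)=\sum_{i<k}v_i^2$. Also $c\sqrt k\le\rho_k\le Ck$, by Lemma~\ref{lem:double} and \eqref{eq:one}. This gives \eqref{eq:loglog}, where the factor $\lambda$ appears on undoing the normalization.

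Finally, fix $0<\delta<1$ and put $r=\rho_{\lceil\delta k\rceil}$. If $\rho_k<r^{5/4}$, then $(1-\delta)kv_k^2\le S(r^{5/4})-S(r)\le\lambda_e+o(1)$. Otherwise $\rho_k\ge c(\delta k)^{5/8}$, and $kv_k^2=o(1)$. Letting $\delta\to0$ gives $\limsup kv_k^2\le\lambda_e$.
\end{proof}

\subsection*{$m$ agents}

With relays in the chain, private noise still raises the exponent, by a factor between $3/2$ and $2$.

\begin{thm}\label{thm:m}
Let $m\ge3$ and let the network be complete. Then $v_k=O(k^{-3/(2^{m+1}-3)})$. The exponent is at most the smaller root $\bar b_m$ of $(2^m-2)b^2-(2^m+1)b+2$, and $\bar b_m<2/(2^m-1)$.
\end{thm}

\begin{remark}
For $m=3$ the exponent lies in $[0.230,0.272]$, compared with $1/7\approx0.143$ under shared noise. We have not determined its exact value for $m\ge3$.
\end{remark}

\begin{proof}
The first claim is part of Lemma~\ref{lem:double}. Put $P=2^m-2=2p+2$. The quadratic $Pb^2-(P+3)b+2$ equals $1-2/P>0$ at $b=1/P$, and it equals $-4/(P+1)^2$ at $b=2/(P+1)$. So $1/P<\bar b_m<2/(P+1)$.

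Suppose that $v_k=O(k^{-b})$ for some $b\in(\bar b_m,2/(P+1))$, and allow constants to depend on this bound. Then $b<1/2$ and $\nu:=Pb-1\in(0,1)$. By \eqref{eq:D}, $v_k^2u_k\ge c/k$. Inserting \eqref{eq:E} and the middle bound of \eqref{eq:tb} into \eqref{eq:rec} gives
\[
\rho_{k+1}(z)-\rho_k(z)\le Ck^{-1-\nu}\min\{k,1/z\}+Cv_k^4D_k^3+Czk^{-2b}\rho_k(z)^2 .
\]
The first terms sum to at most $Cz^{\nu-1}$. By \eqref{eq:D} and \eqref{eq:one}, $v_k^4D_k^3\le v_k^3D_k^2\le C\log(\rho_{k+1}/\rho_k)$. So the second terms sum to at most $C\log n$ over $k\le n$.

Take $z=\epsilon n^{-(1-2b)/\nu}$. For large $n$ we have $\log n\le z^{\nu-1}$, and hence, for $k\le n$,
\[
\rho_k(z)\le C_1z^{\nu-1}+C_1z\sum_{i<k}i^{-2b}\rho_i(z)^2,
\]
with $C_1$ independent of $\epsilon$. Since $z^\nu n^{1-2b}=\epsilon^\nu$, induction on $k$ gives $\rho_k(z)\le2C_1z^{\nu-1}$ for all $k\le n$, provided that $\epsilon$ is small. Thus
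\[
cn^b\le\rho_n\le\rho_n(z)=O\big(n^{(1-2b)(1-\nu)/\nu}\big).
\]
This forces $b\nu\le(1-2b)(1-\nu)$, that is, $Pb^2-(P+3)b+2\ge0$. This contradicts the choice of $b$.
\end{proof}

\subsection*{Partly shared noise}

If the noise has both a shared and a private component, only the shared one matters in the limit.

\begin{thm}\label{thm:common}
Let $m\ge2$ and let the network be complete. Suppose that each report is corrupted, in addition to the private noise, by an independent $\cN(0,\lambda_c)$ noise common to all its listeners, where $\lambda_c>0$. Then, whatever the value of $\lambda$,
\[
\lim_{k\to\infty}\frac{\rho_k}{k^{1/(2^m-1)}}=\left[\frac{(2^m-1)\kappa^2}{\lambda_c}\right]^{1/(2^m-1)} .
\]
This is the limit in \cite[Theorem~1]{KR24} with $\lambda_w^{(m-1)}=\lambda_c$.
\end{thm}

\begin{proof}
Include the common noise in $a_k$. This adds $\lambda_c$ to $\Var\xi_k$. So \eqref{eq:rec} holds with denominator $z+\lambda_c$, and $\rho_{k+1}-\rho_k\asymp v_k^2u_k^2$. As before, $\rho_k\to\infty$ with bounded increments. Put $T_k=\sum_{i<k}v_i^2\tau_i^2/\lambda_c$ and fix $0<\epsilon<1/2$.

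By \eqref{eq:tb}, $v_k^2t_k^2\le(1+\epsilon)v_k^2\tau_k^2+C\epsilon^{-1}v_k^4(\rho_{k+1}-\rho_k)$, and the last term is summable. Hence $\rho_k\le\rho_k(0)\le(1+2\epsilon)T_k+O(1)$. In particular $T_k\to\infty$.

For a small fixed $z>0$, the recursion gives $\rho_k(z)\ge(1-\epsilon)T_k$ for large $k$. If $\rho_k<(1-2\epsilon)T_k$ for such a $k$, then $D_k\ge z\epsilon\rho_k$ by \eqref{eq:E}, and so $\rho_{k+1}-\rho_k\ge c(z\epsilon)^2$. Since $T_{k+1}-T_k\to0$, the sequence $(1-2\epsilon)T_k-\rho_k$ eventually decreases whenever it is positive. It is therefore bounded above.

It follows that $\rho_k/T_k\to1$. With $P=2^m-2$ we have $T_{k+1}-T_k=\kappa^2\rho_k^{-P}/\lambda_c$. Hence $T_{k+1}^{P+1}-T_k^{P+1}\to(P+1)\kappa^2/\lambda_c$, which proves the claim.
\end{proof}

\section{Attaining the optimal convergence rate}

We return to purely private noise and ask how fast Bayesian agents can learn when the lists $N_k$ may be chosen freely. The weights that the agents use cannot be chosen, since Bayes' rule fixes them.

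By Lemma~\ref{lem:round}, a report adds a precision of order $t^2/(t+D)$ to what the earlier reports contain. There are two ways to make this large. A long list makes $D$ small, so that the report contains little fresh noise. A short list makes $D$ of order $1/v$. Neighbors in the chain then disagree, and each relay multiplies $t$ by a factor of order $v$ instead of squaring it. The better of the two options turns out to be optimal.

\begin{thm}\label{thm:opt}
Let $m\ge2$ and
\[
b_m^*=\max\Big\{\frac{2}{2^m-1},\ \frac1{2m-2}\Big\}.
\]
Every network satisfies $\limsup_{k\to\infty}k^{b_m^*}v_k>0$. There is a network for which $v_k\le k^{-b_m^*}(\log k)^C$ for all large $k$.
\end{thm}

\begin{proof}
Write $b=b_m^*$, and suppose that $v_k=o(k^{-b})$ in some network. Let $\rho_k^*\ge\rho_k$ be the precision of $\theta$ given the exact values of $a_1,\dots,a_{k-1}$. By Lemma~\ref{lem:round},
\[
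\rho_{k+1}^*-\rho_k^*=\alpha^2/\Var\xi_k\le Ct_k^2/D_k .
\]
By \eqref{eq:t}, $t^2$ is a polynomial in $D$ with nonnegative coefficients and constant term $\tau^2$. So $(t^2-\tau^2)/D$ is at most its value at $D=1/v$, which is at most $Cv^{2d-1}$ by \eqref{eq:tb}. By \eqref{eq:D}, $\tau_k^2/D_k\le Ckv_k^{2p+2}$ for large $k$. Therefore
\[
\rho_{k+1}^*-\rho_k^*\le C\big(kv_k^{2p+2}+v_k^{2d-1}\big)=o(k^{b-1}),
\]
because $(2p+3)b\ge2$ and $2db\ge1$. Summing gives $\rho_k=o(k^b)$, a contradiction.

The network that attains the bound is constructed in Appendix~3.
\end{proof}

\begin{remark}
The difficulty in the construction is that the new information in the reports is too faint to be heard, and so it must be amplified. Consider two groups that share some sources and have one exclusive source each. A Bayesian who hears both groups and their shared sources adds the two groups and subtracts the shared sources. This subtraction is familiar from \cite{ER14,DH19}. We use it as an amplifier: a faint component that is present in both groups, but absent from the sources, gets counted twice.
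\end{remark}

\begin{remark}\label{rem:shared}
By Theorems~\ref{thm:two}, \ref{thm:m} and \ref{thm:opt}, the complete network has a strictly suboptimal exponent for every $m$. With shared noise it is optimal. Indeed, in any network the agents of round $k$ then have a common prior of variance $v_k$. By the one-round computation in \cite[Theorem~1]{KR24}, they add at most $Cv_k^{2^m-2}$ to the precision of an observer of all the noisy reports. As in the proof above, this excludes $v_k=o(k^{-1/(2^m-1)})$. For $m=10$, the best exponent is $1/1023$ with shared noise and $1/18$ with private noise.
\end{remark}

\section*{Appendix 1: Conditional Gaussian distributions}

The first lemma is the standard Kalman update, in the form that we need.

\begin{lem}\label{lem:gauss}
Let $a$ given $\theta$ have law $\cN(\beta\theta,\Sigma)$. Let $y=a+w$ and $x=\alpha\theta+f^Ta+\xi$, where $w\sim\cN(0,zI)$ and $\xi\sim\cN(0,\omega)$ are independent of each other and of $(\theta,a)$. Assume that $\omega>0$ and that $Q_z$ exists. Put
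\[
A=\alpha+zf^TQ_z\beta,\qquad V=\omega+zf^T\Sigma Q_zf .
\]
Then $\theta$ given $(y,x)$ has precision $\rho'=\rho_0+\beta^TQ_z\beta+A^2/V$ and mean
\[
\big[\beta^TQ_zy+(A/V)(x-f^T\Sigma Q_zy)\big]/\rho' .
\]
\end{lem}

\begin{proof}
Given $(\theta,y)$, the vector $a$ has mean $zQ_z\beta\theta+\Sigma Q_zy$ and covariance $z\Sigma Q_z$. So $x-f^T\Sigma Q_zy$ equals $A\theta$ plus a noise of variance $V$ that is independent of $(\theta,y)$. The result follows by multiplying the Gaussian likelihoods.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\tau^{(j)}$ be the value of $t^{(j)}$ at $D=0$. Since $vD\le1$, induction in \eqref{eq:t} gives $t^{(j)}\le C$ and $cv^2Dt^{(j)}\le t^{(j+1)}\le Cvt^{(j)}$. Next,
\[
0\le t^{(j+1)}-\tau^{(j+1)}\le Cv^2\big(t^{(j)}-\tau^{(j)}+D\big),
\]
so that $t^{(j)}\le\tau^{(j)}+Cv^2D$. Consequently $t^{(j+1)}\le v^2(\tau^{(j)}+CD)^2/\lambda_w^{(j)}\le2\tau^{(j+1)}+Cv^2D^2$. This proves \eqref{eq:tb}.

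We now show by induction that $\mu^{(j)}=\alpha_j\theta+f_j^Ta+\xi^{(j)}$, with $f_j=\phi_j(Q)g$ and
\[
\alpha_j\simeq vt^{(j)},\qquad\phi_j\simeq v\ \text{ on }[0,1],\qquad\sigma_j^2:=\Var\xi^{(j)}\simeq v^2(t^{(j)}+D).
\]
For $j=1$ this follows from $\mu^{(1)}=(g^Ty^{(1)}+s_k/\lambda_e)/(1/v+1/\lambda_e)$.

Assume it for $j$, so that $\sigma_j^2\le Cv$ and $\|f_j\|^2\le Cv^2D\le Cv$. Apply Lemma~\ref{lem:gauss} with $z=1$ and $\omega=\lambda_w^{(j)}+\sigma_j^2$. Then $A\simeq v(t^{(j)}+D)\le C$ and $V\simeq\omega\simeq\lambda_w^{(j)}$. The posterior variance $v'$ of Agent~$j+1$ thus satisfies $1/v'=1/v+O(1)$. Her weight on the message is
\[
G=v'A/V\simeq v^2(t^{(j)}+D)/\lambda_w^{(j)}\le Cv ,
\]
and $\mu^{(j+1)}=(v'g-G\Sigma Qf_j)^Ty^{(j+1)}+Gx^{(j)}$. Since $I-\Sigma Q=Q$, we read off
\[
\alpha_{j+1}=G\alpha_j,\qquad\phi_{j+1}(q)=v'+Gq\phi_j(q),\qquad\sigma_{j+1}^2=\|v'g-G\Sigma Qf_j\|^2+G^2\omega .
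\]
The claims on $\alpha_{j+1}$ and $\phi_{j+1}$ follow at once. Since $\|G\Sigma Qf_j\|\le Cv^2\|g\|$, for small $v$ we get
\[
\sigma_{j+1}^2\simeq v^2\Big[D+\frac{v^2(t^{(j)}+D)^2}{\lambda_w^{(j)}}\Big]=v^2\big[D+t^{(j+1)}+O(v)D\big],
\]
as required. If $v$ is bounded away from zero, then $\sigma_{j+1}^2$ and $v^2(t^{(j+1)}+D)$ both lie between positive constants, which suffices.
\end{proof}

All variables below are centered and jointly Gaussian. For $X=x\theta+X'$ with $X'$ independent of $\theta$, define the norm $|X|_r=|x|+(r\Var X')^{1/2}$. For $r\ge1$ it satisfies $|X|_r\le C(r\E X^2)^{1/2}$.

\begin{lem}\label{lem:avg}
Let $\chi_1,\dots,\chi_q$ be i.i.d.\ $\cN(0,1/r)$ and independent of $\theta$. Suppose that $|Z_l-\theta-\chi_l|_r\le\eta$ for all $l$, where $\eta\ge1/r$ and $q\eta$ is small enough. Then $\theta$ given $Z$ has precision $qr(1+O(q\eta))$ and mean $\sum_l\omega_lZ_l$, with $\omega_l=(1+O(q\eta))/q$.
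\end{lem}

\begin{proof}
The coefficients of $\theta$ in $Z$ form a vector $\beta$ with entries $1+O(\eta)$. The noise covariance is $(I+\Delta)/r$, where each entry of $\Delta$ is at most $3\eta$ in absolute value. By the Neumann series, $(I+\Delta)^{-1}\beta$ has entries $1+O(q\eta)$. The precision is $\rho_0+r\beta^T(I+\Delta)^{-1}\beta$, and the weights are $r(I+\Delta)^{-1}\beta$ divided by the precision.
\end{proof}

\section*{Appendix 2: Doubling time of the precision}

\begin{lem}\label{lem:double}
Consider the complete network. Put $q=2$ if $m=2$, and $q=(2^{m+1}-3)/3$ if $m\ge3$. For $r\ge1$, the set $J=\{k:r\le\rho_k<2r\}$ satisfies
\[
\sum_{k\in J}u_k^2\le Cr^3,\qquad|J|\le Cr^q .
\]
Consequently, at most $Cr^q$ rounds have $\rho_k<r$, and $\rho_k\ge ck^{1/q}$.
\end{lem}

\begin{proof}
The first bound follows by summing \eqref{eq:one} over $J$. Let $K=|J|\ge1$ and $z=(rK)^{-1/2}$. By the first bound, at least $K/2$ rounds of $J$ have $u_k^2\le Cr^3/K$, and hence $v_k^2u_k\le Cz$. Call these rounds good.

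The sequence $X_k=z(\rho_k(z)-2r)$ is increasing. For $k\in J$, \eqref{eq:D} and \eqref{eq:E} give $-zr\le X_k\le E_k(z)\le2r$. In a good round, \eqref{eq:rec} and $t_k\ge cr^{-p}$ give
\[
X_{k+1}-X_k\ge cr^{-2}\big(r^{-p}+\max\{X_k,0\}\big)^2 .
\]
So at most $C(zr+r^{-p})r^{2p+2}$ good rounds have $X_k<r^{-p}$. For each $x=2^ir^{-p}\le2r$ with $i\ge0$, at most $Cr^2/x$ good rounds have $x\le X_k<2x$. Adding these counts,
\[
K\le C\big(zr^{2p+3}+r^{p+2}\big)=C\big(r^{2p+5/2}K^{-1/2}+r^{p+2}\big).
\]
Hence $K\le C\max\{r^{(4p+5)/3},r^{p+2}\}=Cr^q$. The last claims follow by summing over dyadic ranges.
\end{proof}

\section*{Appendix 3: Construction of the optimal network}

We prove the second part of Theorem~\ref{thm:opt}. The network is built in stages. Each stage starts from several nearly independent estimates of precision $r$ and produces such estimates of precision $r'\asymp r(\log r)^8$. Throughout, $r$ is sufficiently large and $\ell=\log r$. Constants do not depend on $r$ or on the layer index $i$ below. Put
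\[
\begin{array}{llll}
K=\lceil r^{p+3/2}\ell^4\rceil, & h=K, & \alpha_*=r^{-p-1} & \text{if } m\le3,\\[2pt]
K=\lceil r^{2d}\ell^8\rceil, & h=\lceil r\rceil, & \alpha_*=r^{-d} & \text{if } m\ge4.
\end{array}
\]
Put also $L=\lceil\log_2(h^{1/2}r^{1/8})\rceil\asymp\ell$ and $n=2L$. In both cases
\begin{equation}\label{eq:par}
r\le h\le K,\qquad r^{3/2}\le K\le r^{p+2},\qquad K\le r^{1/b_m^*}\ell^9,\qquad Kh\alpha_*^2\asymp r\ell^8 .
\end{equation}
Here we used that $p+2=2^d>2d$ when $m\ge4$.

\subsection*{Groups}

A \emph{group} is a set of rounds with the same list. Every list will be a union of earlier groups that have a common size $K_0$. Let $\bar a_H$ be the mean report of a group $H$. Let $Y_H$ be the mean of what an agent hears from $H$, that is, $\bar a_H$ plus a noise of variance $1/K_0$.

The joint law of the state and the reports is invariant under permutations within a group. So the vectors $g$ and $f$ are constant on each group. Consequently $\E[\theta\mid y]=\E[\theta\mid(Y_H)]=\sum_H\gamma_HY_H$ for some weights $\gamma$, and Lemma~\ref{lem:round} gives
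\begin{equation}\label{eq:group}
a_k=\alpha\theta+\sum_H\tilde\gamma_H\bar a_H+\xi_k,\qquad\|\tilde\gamma-\gamma\|\le Cv\|\gamma\|,\qquad v^2D=\|\gamma\|^2/K_0 .
\end{equation}
The $\xi_k$ of different rounds are independent. If $\|\gamma\|\asymp1$, then Lemma~\ref{lem:round} and \eqref{eq:par} yield
\begin{align}
K_0=K,\ v\le C/r&\quad\Longrightarrow\quad0<\alpha\le C\alpha_*,\quad\Var\xi_k\le C/K,\label{eq:quiet}\\
K_0=h,\ v\asymp1/r&\quad\Longrightarrow\quad\alpha\asymp\alpha_*,\quad\Var\xi_k\asymp1/h.\label{eq:harvest}
\end{align}
For the variances, use the first bound in \eqref{eq:tb} and $K\le r^{p+2}$. For $\alpha$, use the first bound in \eqref{eq:tb} if $m\le3$, and the last if $m\ge4$.

A \emph{bank of level $r$} consists of $n$ groups of size $K$ whose mean reports $M_1,\dots,M_n$ satisfy
\[
|M_l-\theta-\chi_l|_r\le\ell^{-3}
\]
for some i.i.d.\ $\cN(0,1/r)$ variables $\chi_l$ independent of $\theta$.

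\subsection*{The first bank}

A round with an empty list reports $\alpha_0\theta$ plus a noise of variance $\sigma_0^2$, where $\alpha_0$ and $\sigma_0$ are positive constants. Take a large integer $K_0$, put $r=K_0\alpha_0^2/\sigma_0^2$, and form $n$ groups of $K_0$ such rounds. Their means are $\alpha_0(\theta+\chi_l)$, with $\chi_l$ as required. Let the $l$-th group of the bank listen to the $l$-th of these groups. It has $v\asymp1/r$ and $\gamma\alpha_0=1-\rho_0v$, while $\alpha$ and $\Var\xi_k$ are $O(v)$. By \eqref{eq:group}, $|M_l-\theta-\chi_l|_r=O(r^{-1}+K^{-1/2})\le\ell^{-3}$.

\subsection*{The amplifier}

Given a bank of level $r$, an \emph{amplifier} consists of two groups $B_1,B_2$ of size $h$ and $n$ groups $H_1,\dots,H_n$ of size $K$. Layer $i$ consists of $H_{2i-1}$ and $H_{2i}$. The lists are as follows.
\begin{itemize}
\item For $j=1,2$, the group $B_j$ listens to bank group $j$, and $H_j$ listens to $B_j$.
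\item A group $H_j$ in layer $i\ge2$ listens to both groups of layer $i-1$, to bank groups $1,\dots,2i-4$, and to bank group $j$.
\end{itemize}
Repeated substitution in \eqref{eq:group} gives
\[
\bar a_{H_j}=\sum_{l\in I_j}F_{jl}M_l+\psi_j\theta+\zeta_j,\qquad I_j=\{1,\dots,2i-2\}\cup\{j\}.
\]
Here $\zeta_j$ is a combination of the $\xi_k$ of the amplifier, so it is independent of $\theta$ and of the bank. We claim that in layer $i$, for all $l\in I_j$,
\begin{equation}\label{eq:amp}
F_{jl}=\frac{1+O(\ell^{-2})}{2i-1},\qquad\psi_j\asymp\frac{2^i}{i}\,\alpha_*,\qquad(\Var\zeta_j)^{1/2}\asymp\frac{2^i}{i}\,(Kh)^{-1/2},
\end{equation}
and that every round of the amplifier has $v\le C/r$. By \eqref{eq:par} and the choice of $L$, \eqref{eq:amp} implies
\begin{equation}\label{eq:faint}
|\psi_j\theta+\zeta_j|_r\le Cr^{1/8}(r/K)^{1/2}\ell^4\le r^{-1/9}.
\end{equation}
The hearing noise on the mean of a group of size $K$ has norm $(r/K)^{1/2}\le r^{-1/4}$.

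\emph{Layer $1$.} By Lemma~\ref{lem:avg} with $q=1$, the group $B_j$ has $v\asymp1/r$ and $\gamma=1+O(\ell^{-3})$. By \eqref{eq:quiet} and $h\ge r$, the mean that $H_j$ hears is $x\theta$ plus a noise of variance $\asymp1/r$, where $x=1+O(\ell^{-3})$. So $H_j$ has $v\asymp1/r$ and $\gamma=(1-\rho_0v)/x=1+O(\ell^{-3})$. Now \eqref{eq:quiet} for $B_j$ and \eqref{eq:harvest} for $H_j$ give \eqref{eq:amp}.

\emph{Layer $i\ge2$.} Assume \eqref{eq:amp} for the earlier layers, and consider an agent in $H_j$. For $l\le2i-4$ and for $l=j$, let $Z_l$ be the mean that she hears from bank group $l$. For $l\in\{2i-3,2i-2\}$, put
\[
Z_l=F_{ll}^{-1}\Big(Y_{H_l}-\sum_{l'\le2i-4}F_{ll'}Z_{l'}\Big).
\]
The vector $(Z_l)_{l\in I_j}$ is an invertible linear function of the means that she hears. By \eqref{eq:faint}, $|Z_l-M_l|_r\le Cnr^{-1/9}\le\ell^{-3}$. Lemma~\ref{lem:avg}, with $\eta=2\ell^{-3}$, gives $v\le C/r$ and
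\[
\E[\theta\mid y]=\sum_{l\in I_j}\omega_lZ_l,\qquad\omega_l=\frac{1+O(\ell^{-2})}{2i-1}.
\]
Her weight on each group $H_l$ of layer $i-1$ is therefore
\begin{equation}\label{eq:gain}
\gamma_{H_l}=\frac{\omega_l}{F_{ll}}=\frac{2i-3}{2i-1}\big(1+O(\ell^{-2})\big).
\end{equation}
Her weight on each bank group in the list is $O(1/i)$. Thus $\|\gamma\|\asymp1$, so \eqref{eq:quiet} applies and $\|\tilde\gamma-\gamma\|=O(1/r)$.

If $\tilde\gamma$ were equal to $\gamma$, we would have $F_{jl}=\omega_l$ exactly. Hence $F_{jl}=\omega_l+O(1/r)$, which is the first part of \eqref{eq:amp}. Its error term comes from Lemma~\ref{lem:avg} with the same $\eta$ in every layer, so it does not accumulate.

For the other two parts, multiply $\psi_j$ and $\zeta_j$ by $(2i-1)2^{-i}$. By \eqref{eq:gain}, each rescaled quantity is a combination of the two rescaled quantities of the previous layer, with weights $\frac12(1+O(\ell^{-2}))$, plus a new term. By \eqref{eq:quiet}, the new term for $\psi_j$ lies in $[0,Ci2^{-i}\alpha_*]$. The new term for $\zeta_j$ is an independent noise with standard deviation at most $Ci2^{-i}/K\le Ci2^{-i}(Kh)^{-1/2}$. Since $L\ell^{-2}\to0$ and $\sum_ii2^{-i}<\infty$, the rescaled $\psi_j$ and the standard deviation of the rescaled $\zeta_j$ stay within fixed factors of their values in layer $1$. This proves \eqref{eq:amp}.

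\subsection*{The next bank}

Put $r'=\psi_n^2/\Var\zeta_n$. By \eqref{eq:par} and \eqref{eq:amp}, $r'\asymp r\ell^8$. Let $n'$ and $K'$ be the parameters of level $r'$. Attach $n'$ disjoint amplifiers to the bank. For each of them, add a group of size $K'$ that listens to its $H_n$ and to the whole bank. We show that these $n'$ groups form a bank of level $r'$.

The variables $\chi'=\zeta_n/\psi_n$ of the different amplifiers are i.i.d.\ $\cN(0,1/r')$, and they are independent of $\theta$ and of the old bank. Consider a round $k$ in one of the new groups, and put
\[
Z^*=\theta+\chi'=\psi_n^{-1}\Big(\bar a_{H_n}-\sum_lF_{nl}M_l\Big).
\]
Replacing the means in this formula by the means that she hears, an agent obtains $Z^*$ plus an independent noise. Its variance is at most
\[
\frac{C}{K\psi_n^2}=\frac{C}{r'K\Var\zeta_n}\le\frac{r^{-1/5}}{r'},
\]
because $K\Var\zeta_n\asymp r^{1/4}/\ell^2$. Hence $\E(a_k-\theta)^2\le v_k\le(1+r^{-1/5})/r'$.

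On the other hand, both $a_k$ and $Z^*$ are functions of $M_1,\dots,M_n$, $Z^*$, $s_k$ and the hearing and relay noises of round $k$. By Lemma~\ref{lem:avg}, the precision of $\theta$ given all these variables is $r'+O(nr)=r'(1+O(\ell^{-7}))$. So the mean square errors of $a_k$ and of $Z^*$ exceed that of the corresponding conditional mean by at most $C\ell^{-7}/r'$. By Pythagoras' theorem, $\E(a_k-Z^*)^2\le C\ell^{-7}/r'$. Therefore
\[
|a_k-\theta-\chi'|_{r'}\le C\ell^{-7/2}\le(\log r')^{-3}.
\]
The same bound holds for the mean report of the group, as required.

\subsection*{Counting rounds}

Start from the first bank and repeat the construction indefinitely, numbering the rounds in the order in which they are added. The stage that starts from level $r$ adds $n'(2h+nK+K')\le r^{1/b_m^*}\ell^C$ rounds, and each of them has $v_k\le C/r$. The levels at least double from one stage to the next. So every round $k$ of this stage satisfies $r\le k\le r^{1/b_m^*}(\log r)^C$. It follows that $v_k\le k^{-b_m^*}(\log k)^C$ for all large $k$. This completes the proof of Theorem~\ref{thm:opt}. \hfill$\square$

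\end{document}
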